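# A short proof of Joe's bias and variance expansions for kernel estimators of density functionals on a bounded set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joe (1989) derived second order bias and variance expansions for the kernel estimators $\hat I=\int_S J(\hat f)\,dF_n$ and $\tilde I=\int_S J(\hat f)\hat f\,d\mu$ of $\int_S J(f)f\,d\mu$. We give a short proof that needs no expansion in the empirical process. The set $S$ and the kernel are bounded, $f$ and $E\hat f$ are bounded away from $0$ and $\infty$ on $S$, and a mild moment condition is imposed. The second order variance expansion is proved when $J$ has three continuous derivatives. The second order bias expansion is proved with four, and it can fail with three. The remainder bounds behind both expansions also hold for a varying bandwidth $h$ in dimension $p$, provided that $nh^p/\log n\to\infty$. For entropy and a smooth density, Joe's bias reduction follows, and one of his coefficients is corrected.

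*Key words and phrases:* Kernel density estimation, entropy, Efron–Stein inequality, Hájek projection, polynomial approximation.

## 1. Introduction

We consider two kernel estimators of $I=\int_S J(f)f\,d\mu$, where $f$ is a $p$-variate density, $\mu$ is Lebesgue measure and $J$ is smooth. The main result of Joe (1989) is that, for a fixed bandwidth $h$,
$$E\hat I=\theta_h+\frac{a_1(h)}{n}+\frac{a_2(h)}{n^2}+o(n^{-2}),\qquad E(\hat I-\theta_h)^2=\frac{b_1(h)}{n}+\frac{b_2(h)}{n^2}+o(n^{-2}),$$
and likewise for $\tilde I$. Here $\theta_h,a_1,b_1$ are explicit, $a_2=O(h^{-2p})$ and $b_2=a_1^2+O(h^{-p})$. His mean squared error bounds and his kernels for entropy are derived from these expansions. We cite his equation (2.7) as (J2.7), and so on.

Joe expands each estimator to third order in the empirical process, squares the expansion, and applies moment formulas for integrals of up to four variables. The details are omitted, and the moments of the remainders are not bounded. We know of no other derivation of the second order statements.

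Later work treats related estimators. Hall and Morton (1993) study the effect of the tails of $f$. Sricharan, Wei and Hero (2012) obtain leading bias and variance terms for a uniform kernel with sample splitting. The closest method is that of Moon, Sricharan, Greenewald and Hero (2016). For a leave-one-out estimator, they find the bias by conditioning and Taylor's theorem, and bound the variance by $O(n^{-1})$ with the inequality of Efron and Stein (1981).

We use both of these devices and add two observations. First, the Efron–Stein upper bound and the lower bound from the projection of Hájek (1968) already agree here up to $O(n^{-2}h^{-p})$. Both are read off from the effect of a single observation, so the estimator need not be expanded and squared. Second, $a_2$ and $b_2$ need not be calculated. They clearly exist when $J$ is a polynomial, and uniform remainder bounds then give their existence and their order for general $J$. The moment calculations reduce to the first four moments of a real-valued sum of independent variables.

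Section 2 states the theorem, with the regularity conditions that Joe leaves implicit, and contains the whole proof. Sections 3 and 4 treat $\int f^2d\mu$ and entropy. Two of Joe's assertions need correction: three derivatives of $J$ do not ensure that $a_2$ exists (Remark 2.1), and (J4.2) lacks two terms (Section 4).

## 2. Bias and variance of the kernel estimators

Let $X_1,\dots,X_n$ be independent with density $f$ and distribution $F$. Let $k$ be a probability density on $\mathbb R^p$, and let $\chi$ be the indicator of $S$. Put
$$k_h(u)=h^{-p}k(u/h),\qquad \hat f(y)=n^{-1}\sum_{i=1}^nk_h(y-X_i),\qquad N=nh^p .$$
Write $f_h(y)$ and $\sigma_h^2(y)$ for the mean and variance of $k_h(y-X_1)$. With $L(t)=tJ(t)$, the estimators are
$$\hat I=n^{-1}\sum_{i=1}^n\chi(X_i)J(\hat f(X_i)),\qquad \tilde I=\int_SL(\hat f)\,d\mu .$$
We use the following assumptions.

**A.** $S$ is a bounded Borel set and $k\le\kappa<\infty$. There are positive constants $c,M,h_0$ such that every bandwidth considered satisfies $h\le h_0$, and $f$ and $f_h$ take values in $[c,M]$ on $S$.

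**B.** For some $q$, $E[\chi(X_1)J(\hat f(X_1))^4]=O(n^q)$. For statements on $\tilde I$, assume instead that $\int_SE[L(\hat f)^4]\,d\mu=O(n^q)$.

**Cm.** $f\in C^m(\mathbb R^p)$, $k$ is even, $\int|u|^mk(u)\,du<\infty$, and either $f$ or $|u|^{p+m}k(u)$ is bounded.

**Dm.** $J\in C^m(0,\infty)$.

Under C2, the bounds on $f$ and $f_h$ in A follow for small $h$ from Joe's condition $\inf_Sf>0$; see (2.14).

When $N\ge1$ we have $\hat f\le\kappa n$, so B holds if $J$ (respectively $L$) is polynomially bounded on $[0,\infty)$. It also holds for $J=-\log$ if $k(0)>0$, because $\hat f(X_1)\ge k(0)/N$. Some such condition is needed: if $k(0)=0$ and $k$ has bounded support, the entropy estimate $\hat I$ can be infinite with positive probability.

For $\hat I$, define
$$\theta_h=\int_SJ(f_h)\,dF,\qquad a_1(h)=\int_S\Big[(k_h(0)-f_h)J'(f_h)+\tfrac12\sigma_h^2J''(f_h)\Big]dF,$$
$$A_h(x)=\chi(x)J(f_h(x))+\int_SJ'(f_h(y))k_h(y-x)\,dF(y).$$
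This $a_1$ equals (J2.7). For $\tilde I$, define instead
$$\theta_h=\int_SL(f_h)\,d\mu,\qquad a_1(h)=\tfrac12\int_S\sigma_h^2L''(f_h)\,d\mu,\qquad A_h(x)=\int_SL'(f_h(y))k_h(y-x)\,dy .$$
In both cases let $b_1(h)=\operatorname{Var}A_h(X_1)$. Under A and D2, $A_h$ is bounded uniformly in $h$, and $\sigma_h^2\le\kappa h^{-p}f_h$. Hence $b_1(h)=O(1)$ and $a_1(h)=O(h^{-p})$.

**THEOREM 2.1.** *Assume A and B. Let $n\to\infty$, with $h$ fixed or varying so that $N/\log n\to\infty$. The following statements hold for $\hat I$, and also for $\tilde I$.*

(i) *Under Dm,*
$$E\hat I=\theta_h+a_1(h)n^{-1}+O(N^{-m/2}),\qquad m=2,3,4,\tag{2.1}$$
$$n\operatorname{Var}\hat I=b_1(h)+O(N^{-(m-1)/2}),\qquad m=2,3.\tag{2.2}$$

(ii) *Let $h$ be fixed. Under D4 and D3, respectively,*
$$E\hat I=\theta_h+a_1(h)n^{-1}+a_2(h)n^{-2}+o(n^{-2}),\tag{2.3}$$
$$E(\hat I-\theta_h)^2=b_1(h)n^{-1}+b_2(h)n^{-2}+o(n^{-2}),\tag{2.4}$$
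*where $|a_2(h)|\le Ch^{-2p}$ and $|b_2(h)-a_1(h)^2|\le Ch^{-p}$, with $C$ independent of $h$.*

(iii) *Under C2 and D2, $\theta_h-I=O(h^2)$ and*
$$E(\hat I-I)^2=O(n^{-1}+n^{-2}h^{-2p}+h^4).\tag{2.5}$$

The bound (2.5) implies (J2.8) and its analogue for $\tilde I$.

We need two lemmas. For $0\le t\le1$, let
$$\hat f_t(y)=\hat f(y)-(1-t)n^{-1}k_h(y-X_1)$$
be the density estimate in which $X_1$ has weight $t$. All values of $\hat f_t$ and $f_h$ lie in $\Omega=[0,\kappa h^{-p}]$. Put $\|\phi\|_m=\max_{0\le j\le m}\sup_\Omega|\phi^{(j)}|$.

**LEMMA 2.1.** *Assume A, $n\ge3$ and $N\ge1$. Condition on $r\le3$ of the observations, among them $X_1$ if $t<1$. Fix $y\in S$, which may be one of these observations, and put*
$$Z=\hat f_t(y)-f_h(y),\qquad s=EZ,\qquad \Delta=\phi(\hat f_t(y))-\phi(f_h(y)).$$
*Then, for $m=2,3,4$,*
$$E\Delta=s\,\phi'(f_h(y))+\frac{\sigma_h^2(y)}{2n}\phi''(f_h(y))+O(\|\phi\|_mN^{-m/2}).\tag{2.6}$$
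*Moreover,*
$$E\Delta=O(\|\phi\|_2/N),\qquad E\Delta^2=O(\|\phi\|_1^2/N),\qquad P(|Z|>c/2)=O(e^{-\gamma N}).\tag{2.7}$$
*The implied constants and $\gamma>0$ depend only on $p,\kappa,c,M,h_0$.*

PROOF. The fixed observations contribute $s$ to $Z$, so $|s|\le3\kappa/N$. The rest, $W=Z-s$, is a sum of $n-r$ independent centered terms, each bounded by $\kappa/N$. Its variance is $v=(n-r)\sigma_h^2(y)/n^2\le\kappa M/N$. Therefore
$$|EW^3|\le v\kappa/N,\qquad EW^4\le v\kappa^2/N^2+3v^2.$$
Since $n^{-1}\le h_0^p/N$, it follows that
$$EZ^2=\sigma_h^2(y)/n+O(N^{-2}),\qquad EZ^3=O(N^{-2}),\qquad EZ^4=O(N^{-2}).$$
In particular, $E|Z|^m=O(N^{-m/2})$ for $m\le4$. Taylor's theorem with remainder of order $m$ gives (2.6), and hence the first bound in (2.7). The second follows from $|\Delta|\le\|\phi\|_1|Z|$. The third follows from Bernstein's inequality (Boucheron, Lugosi and Massart (2013), Chapter 2),
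$$P(|W|\ge u)\le2\exp\Big\{-\frac{u^2}{2v+2\kappa u/(3N)}\Big\},$$
with $u=c/4$, since $|s|\le c/4$ for large $N$. ∎

The next lemma combines the Hájek and Efron–Stein bounds. It is known; see Bousquet and Houdré (2019) for both bounds, and Last and Penrose (2011) for a Poisson analogue. We include the standard martingale proof.

**LEMMA 2.2.** *Let $T$ and $G$ be square integrable functions of $X_1,\dots,X_n$. If $T$ is symmetric and $T-G$ does not involve $X_1$, then*
$$\operatorname{Var}E(G\mid X_1)\le n^{-1}\operatorname{Var}T\le\operatorname{Var}G .$$

PROOF. Let $G_i$ be $G$ with $X_1$ and $X_i$ interchanged, and let $E_i$ denote expectation given $X_1,\dots,X_i$. Since $T-G_i$ does not involve $X_i$,
$$d_i:=E_iT-E_{i-1}T=E_iG_i-E_{i-1}G_i .$$
Martingale differences are orthogonal, so $\operatorname{Var}T=\sum_iEd_i^2$ and $Ed_i^2\le\operatorname{Var}G_i=\operatorname{Var}G$. Also $E(d_i\mid X_i)=E(G_i\mid X_i)-EG_i$, so Jensen's inequality gives $Ed_i^2\ge\operatorname{Var}E(G\mid X_1)$. ∎

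PROOF OF THEOREM 2.1.

*Step 1: truncation.* Choose a smooth function $\psi$ with $0\le\psi\le1$, with compact support in $(0,\infty)$, and equal to 1 on $[c/2,M+c/2]$. Replacing $J$ by $\psi J$ does not change $I,\theta_h,a_1$ or $b_1$. By the Cauchy–Schwarz inequality, B and (2.7), the change in $\hat I$ has mean square at most
$$E\big[\chi(X_1)J(\hat f(X_1))^2\,1\{|\hat f(X_1)-f_h(X_1)|>c/2\}\big]=O(n^{q/2}e^{-\gamma N/2}).$$
This tends to zero faster than every power of $n^{-1}$. The same holds for $\tilde I$, since $\mu(S)<\infty$. The truncated estimators are bounded, so the changes in their first two moments are also negligible.

We may therefore assume that $\|J\|_m$ and $\|L\|_m$ are bounded uniformly in $h$. Steps 2 and 3 apply to any $J$ or $L$ in $C^m(\Omega)$, whenever $n\ge3$ and $N\ge1$, with constants as in Lemma 2.1.

*Step 2: the mean.* By symmetry,
$$E\hat I=\int_SE[J(\hat f(y))\mid X_1=y]\,dF(y).$$
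Apply (2.6) with $t=1$ and $s=(k_h(0)-f_h(y))/n$ to get
$$|E\hat I-\theta_h-a_1/n|\le C\|J\|_mN^{-m/2}.\tag{2.8}$$
For $\tilde I$, apply (2.6) to $L$ without conditioning, so that $s=0$, and integrate over $S$. This proves (2.1).

*Step 3: the variance.* Let $T=n\hat I$ and $G=T-\sum_{i\ge2}\chi(X_i)J(\hat f_0(X_i))$. Then $T-G$ does not involve $X_1$. Write $G=A_h(X_1)+R$. Expanding the two outer variances in Lemma 2.2 gives
$$0\le n\operatorname{Var}\hat I-b_1-2\operatorname{Cov}\big(A_h(X_1),E(R\mid X_1)\big)\le ER^2 .\tag{2.9}$$
We claim that
$$E(R\mid X_1)=O(\|J\|_3/N),\qquad E(R^2\mid X_1)=O(\|J\|_2^2/N).\tag{2.10}$$

Condition on $X_1=x$, and put
$$w_i=n^{-1}\chi(X_i)k_h(X_i-x)\quad(i\ge2),\qquad e(y)=\int_0^1\big[J'(\hat f_t(y))-J'(f_h(y))\big]dt .$$
The $w_i$ are independent, $0\le w_i\le\kappa/N$ and $\sum Ew_i\le M$. Hence $\sum Ew_i^2\le\kappa M/N$ and $E(\sum w_i)^2=O(1)$. By the fundamental theorem of calculus,
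$$G=\chi(x)J(\hat f(x))+\sum_{i\ge2}w_i\int_0^1J'(\hat f_t(X_i))\,dt .$$
Thus $R=R_1+R_2+R_3$, where
$$R_1=\chi(x)\big[J(\hat f(x))-J(f_h(x))\big],\qquad R_2=\sum_{i\ge2}w_ie(X_i),$$
$$R_3=\sum_{i\ge2}w_iJ'(f_h(X_i))-\int_SJ'(f_h(y))k_h(y-x)\,dF(y).$$
Each of these satisfies (2.10).

- For $R_1$, this is (2.7).
- For $R_2$, condition also on $X_i,X_j\in S$, where $i=j$ is allowed. This fixes $w_i$ and $w_j$. By (2.7) with $\phi=J'$, both $e(X_i)$ and $e(X_j)$ then have mean $O(\|J\|_3/N)$ and mean square $O(\|J\|_2^2/N)$. Summing, and using the Cauchy–Schwarz inequality for $e(X_i)e(X_j)$, we get
$$|ER_2|\le \frac{C\|J\|_3}{N}\sum Ew_i,\qquad ER_2^2\le \frac{C\|J\|_2^2}{N}\,E\Big(\sum w_i\Big)^2 .$$
- The mean of $R_3$ is $-n^{-1}$ times the integral in its definition, and its variance is at most $\|J\|_1^2\sum Ew_i^2$.

For $\tilde I$, take $T=n\tilde I$ and $G=T-n\int_SL(\hat f_0)\,d\mu$. Then $R=\int_Sk_h(y-x)e(y)\,dy$, with $L$ in place of $J$ in $e$. Since $\int_Sk_h(y-x)\,dy\le1$, (2.10) follows directly from (2.7) and Jensen's inequality.

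Finally, $|A_h|\le C\|J\|_1$, and the second bound in (2.10) also gives $E(R\mid X_1)=O(\|J\|_2N^{-1/2})$. So (2.9) yields
$$|n\operatorname{Var}\hat I-b_1|\le C\|J\|_m^2N^{-(m-1)/2},\qquad m=2,3,\tag{2.11}$$
and likewise for $\tilde I$ and $L$. This proves (2.2).

*Step 4: the second order coefficients.* Fix $h$. Consider the linear and quadratic forms
$$\ell_n(J)=n^2(E\hat I-\theta_h-a_1/n),\qquad Q_n(J)=n^2(\operatorname{Var}\hat I-b_1/n).$$
By (2.8) and (2.11), for $n\ge\max(3,h^{-p})$,
$$|\ell_n(J)|\le Ch^{-2p}\|J\|_4,\qquad |Q_n(J)|\le Ch^{-p}\|J\|_3^2 .\tag{2.12}$$

Suppose first that $J$ is a polynomial. Then $\hat I$ and $\hat I^2$ are finite sums of averages $n^{-d}\sum_{i_1,\dots,i_d}g(X_{i_1},\dots,X_{i_d})$, with $g$ bounded and free of $n$. The mean of a summand depends only on which indices coincide, and a pattern with $j$ distinct indices occurs $n(n-1)\cdots(n-j+1)$ times. So $\ell_n(J)$ and $Q_n(J)$ are rational functions of $n$. Being bounded, they converge.

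Polynomials are dense in $C^m(\Omega)$, by Weierstrass's theorem applied to the $m$-th derivative. By (2.12) and polarization,
$$|\ell_n(J)-\ell_n(P)|\le Ch^{-2p}\|J-P\|_4,\qquad |Q_n(J)-Q_n(P)|\le2Ch^{-p}\|J-P\|_3\|J+P\|_3 .$$
As in the usual Banach–Steinhaus argument, $\ell_n(J)$ is therefore a Cauchy sequence for every $J\in C^4(\Omega)$, and $Q_n(J)$ is one for every $J\in C^3(\Omega)$.

Set $a_2=\lim\ell_n(J)$ and $b_2=a_1^2+\lim Q_n(J)$. Then (2.3) holds. So does (2.4), because $(E\hat I-\theta_h)^2=a_1^2n^{-2}+o(n^{-2})$ by (2.8) with $m=3$. The bounds on $a_2$ and $b_2$ come from (2.12). The argument for $\tilde I$ is identical, with $L$ in place of $J$.

*Step 5: the smoothing bias.* Assume Cm. For $y\in S$, $f(y-hu)$ differs from its Taylor polynomial $P_y(-hu)$ of degree $m-1$ by at most
$$C|hu|^m+f(y-hu)1\{|hu|>1\}.$$
The integral of the last term against $k(u)\,du$ is $O(h^m)$. If $f$ is bounded, this is Markov's inequality. Otherwise $k(u)=O(h^{p+m})$ on $|hu|>1$, while $\int f(y-hu)\,du=h^{-p}$. Hence, for any $g$ with $|g|\le Ck$, uniformly on $S$,
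$$\int g(u)f(y-hu)\,du=\int g(u)P_y(-hu)\,du+O(h^m).\tag{2.13}$$
If $g$ is even, the terms of odd degree vanish. Taking $g=k$ and $m=2$ gives
$$\sup_S|f_h-f|=O(h^2).\tag{2.14}$$
Thus $\theta_h-I=O(h^2)$. By (i) with $m=2$, the bias is $O(N^{-1}+h^2)$ and the variance is $O(n^{-1})$. This proves (2.5). ∎

*Remark 2.1.* Joe assumes three derivatives of $J$, but (2.3) can fail under D3. Take $p=1$, a smooth density equal to 1 near an interval $S$, a kernel with bounded support, and a small fixed $h$. On $S$ we have $f_h=1$, and $\sigma_h^2$ is a positive constant. For $J(t)=|t-1|^{7/2}$, $\theta_h=a_1=0$. Yet Jensen's inequality gives
$$E\hat I\ge\mu(S)\big[(n-1)\sigma_h^2/n^2\big]^{7/4},$$
so $n^2E\hat I\to\infty$.

*Remark 2.2.* For (2.4), it is enough that $J'''$ exists and is locally bounded. Steps 1–3 are unchanged. Fix $h$. In Lemma 2.1, $ns$ does not depend on $n$. If $\phi''$ is bounded, the remainder after the quadratic Taylor term is $Z^2\epsilon(Z)$, with $\epsilon$ bounded and tending to 0 at 0. Its mean is $o(n^{-1})$ by the Cauchy–Schwarz inequality, so $nE\Delta$ converges boundedly. By dominated convergence, so does $nE(R\mid X_1)$. Thus $n$ times the covariance term in (2.9) converges. The rest of $Q_n(J)$ is a quadratic form bounded by $Ch^{-p}\|J\|_2^2$, and it converges by the argument of Step 4 in $C^2(\Omega)$.

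## 3. The integral of the squared density

For $J(t)=t$, Joe takes $S=\mathbb R^p$. This case is exact and classical, and we record it for completeness. Assume only that $f$ and $k$ are bounded and that $k$ is even. Write $K_j=\int k^j d\mu$.

Here $\tilde I$ is $\hat I$ computed with the kernel $k*k$, and
$$\hat I=\frac{k(0)}N+\Big(1-\frac1n\Big)U,\qquad U=\frac1{n(n-1)}\sum_{i\ne j}k_h(X_i-X_j).$$
Since $EU=\theta_h$, the bias of order $N^{-1}$ is removed by using $U$ or by taking $k(0)=0$. Counting pairs of summands with one or two common indices, as in Hoeffding (1948), gives
$$\operatorname{Var}U=\frac{4(n-2)\operatorname{Var}f_h(X_1)+2\operatorname{Var}k_h(X_1-X_2)}{n(n-1)} .$$
Now $Ek_h^2(X_1-X_2)=h^{-p}\int k^2(u)\rho(hu)\,du$, where $\rho(z)=\int f(y)f(y-z)\,dy$ is bounded and continuous, and $\rho(0)=I$. As $n\to\infty$ and $h\to0$, we obtain (J3.4):
$$\operatorname{Var}U=4n^{-1}\operatorname{Var}f_h(X_1)+2n^{-2}h^{-p}K_2I+o(n^{-2}h^{-p}).$$

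## 4. The entropy functional

Let $J(t)=-\log t$ and $\beta=-\frac12\int_S\operatorname{tr}f''\,d\mu$, where $f''$ is the Hessian matrix.

**COROLLARY 4.1.** *Assume A and C4, and let $N/\log n\to\infty$. Suppose that $k$ has identity covariance matrix and that $k(0)=K_2/2$. Then*
$$E\hat I-I=\beta h^2+O(n^{-1}+N^{-2}+h^4),\tag{4.1}$$
$$E(\hat I-I-\beta h^2)^2=b_1(h)n^{-1}+O(n^{-2}h^{-p}+N^{-4}+h^8).\tag{4.2}$$
*Moreover, $a_1(h)=\frac12F(S)+O(h^{2-p})$. This error improves to $O(h^{4-p})$ if the density $k^2/K_2$ also has identity covariance matrix.*

PROOF. Since $k(0)>0$, B holds. With $g=\frac12k^2-k(0)k$, the definition of $a_1$ becomes
$$a_1(h)=\tfrac12F(S)+h^{-p}\int_Sf_h(y)^{-2}\int g(u)f(y-hu)\,du\,dF(y).$$
The condition $k(0)=K_2/2$ says that $\int g\,d\mu=0$. The further condition on $k^2$ says that the second moments of $g$ vanish. Both claims about $a_1$ follow from (2.13). In particular,
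$$a_1/n=O(n^{-1}+h^2/N)=O(n^{-1}+h^4+N^{-2}).$$
By (2.13) again, $f_h-f=\frac12h^2\operatorname{tr}f''+O(h^4)$ on $S$. Therefore
$$\theta_h-I=-\int_Sf\log(f_h/f)\,d\mu=\beta h^2+O(h^4).$$
Now apply (2.1) with $m=4$ and (2.2) with $m=3$. ∎

For product kernels, the two conditions involving $K_2$ are (J4.4) and (J4.5). Only the first is needed for (4.1) and (4.2).

Joe treats $\beta$ as negligible, because under his tail assumptions the corresponding integral over $\mathbb R^p$ is zero. We keep it, since it need not vanish for a bounded $S$. When $\beta=0$, (4.2) implies (J4.8) whenever $Nh^2$ is bounded below, for then $N^{-4}=O(n^{-2}h^{4-2p})$. This covers fixed $h$. It also covers his choice $h\asymp n^{-2/(p+8)}$ for $p\le4$, where the mean squared error is $b_1(h)/n+o(n^{-1})$.

The value of $a_2$ was not needed above, but for entropy it is easy to find. Fix $h$ and condition on $X_1=y$. Put $\delta=k_h(0)-f_h(y)$, and let $\tau$ be the third central moment of $k_h(y-X_2)$. Up to $O(n^{-3})$,
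$$EZ^2=\frac{\sigma_h^2}n+\frac{\delta^2-\sigma_h^2}{n^2},\qquad EZ^3=\frac{\tau+3\delta\sigma_h^2}{n^2},\qquad EZ^4=\frac{3\sigma_h^4}{n^2}.$$
Bernstein's inequality gives $E|Z|^5=O(n^{-5/2})$. Under A and $k(0)>0$, Taylor's theorem for the truncated logarithm therefore yields
$$a_2(h)=\int_S\Big[\frac{\delta^2-\sigma_h^2}{2f_h^2}-\frac{\tau+3\delta\sigma_h^2}{3f_h^3}+\frac{3\sigma_h^4}{4f_h^4}\Big]dF .$$
If C2 also holds, (2.13) shows that $h^p\delta\to k(0)$, $h^p\sigma_h^2\to K_2f$ and $h^{2p}\tau\to K_3f$ uniformly on $S$ as $h\to0$. Hence
$$h^{2p}a_2(h)\to\Big[\tfrac12k(0)^2-\tfrac13K_3-k(0)K_2+\tfrac34K_2^2\Big]\int_Sf^{-1}d\mu .\tag{4.3}$$

The last two terms in the bracket are absent from (J4.2). From that formula, Joe concludes that no kernel cancels the leading terms of both $a_1$ and $a_2$. By (4.3), both cancel when $k(0)=K_2/2$ and $K_3=\frac98K_2^2$.

These two conditions can hold together. For $p=1$, let $k$ be even, zero outside $[-1,1]$, and linear between the points $(0,\frac13)$, $(\frac13,1)$, $(\frac23,\frac13)$ and $(1,0)$. Then $K_1=1$, $K_2=\frac23$ and $K_3=\frac12$. Both conditions are preserved when $k$ is rescaled to unit variance.

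## 5. Discussion

The calculation in Joe's approach is heaviest for the $n^{-2}h^{-p}$ term of the variance, to which many products of multiple integrals contribute. In the proof above, the single inequality (2.9) bounds all these contributions, and polynomial approximation shows that their sum has a limit. The same argument controls the remainders for bandwidths with $nh^p/\log n\to\infty$, which an expansion for fixed $h$ cannot do.

Like Joe's general result, Theorem 2.1 concerns a set on which $f$ is bounded below. Estimating entropy over all of $\mathbb R^p$ involves the tail effects studied by Hall and Morton (1993), and is not treated here.

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, Oxford.

Bousquet, O. and Houdré, C. (2019). Iterated jackknives and two-sided variance inequalities, arXiv:1912.12776.

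Efron, B. and Stein, C. (1981). The jackknife estimate of variance, *Ann. Statist.*, **9**, 586–596.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives, *Ann. Math. Statist.*, **39**, 325–346.

Hall, P. and Morton, S. C. (1993). On the estimation of entropy, *Ann. Inst. Statist. Math.*, **45**, 69–88.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19**, 293–325.

Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density, *Ann. Inst. Statist. Math.*, **41**, 683–697.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities, *Probab. Theory Related Fields*, **150**, 663–690.

Moon, K. R., Sricharan, K., Greenewald, K. and Hero, A. O. (2016). Ensemble estimation of information divergence, arXiv:1601.06884.

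Sricharan, K., Wei, D. and Hero, A. O. (2012). Ensemble estimators for multivariate entropy estimation, arXiv:1203.5829.
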